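\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }

\title{Optimal Quantum Multiplicative Weight Update and Its Applications to Games and Semidefinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sublinear-time quantum solvers for zero-sum games and semidefinite programs (SDPs) are built on the Multiplicative Weight Update (MWU). Their square-root dependence on the problem size is optimal, but the right dependence on the accuracy $\eps$ has been open. We show that $T$ rounds of MWU over $n$ experts, at the regret-optimal learning rate, can be simulated in quantum time $\tO(\sqrt n\,T+T^{3/2})$. This computes an $\eps$-equilibrium of an $m\times n$ zero-sum game in time $\tO(\sqrt{m+n}/\eps^2+1/\eps^3)$, improving the previous $\tO(\sqrt{m+n}/\eps^{2.5})$. We prove a matching lower bound. The quantum query and time complexities of the problem are therefore $\tilde\Theta(\sqrt{m+n}/\eps^2)$ once both dimensions exceed $\eps^{-2}$ by a polylogarithmic factor.

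The algorithm rests on one observation: an expert that has never been sampled has small cumulative weight, so its current weight can be bounded from the shape of its recent trajectory. A telescoping inequality shows that cheap tests of this shape reject most candidates in most rounds.

Combined with the matrix version of MWU, the algorithm solves SDPs with $m$ constraints in dimension $d$ using $\tO(\sqrt m/\eps^2)+\sqrt d\cdot\poly(1/\eps,\log(md))$ queries. The first term improves on $\sqrt m/\eps^4$ and is optimal.
\end{abstract}

\section{Introduction}

The \emph{Multiplicative Weight Update} (MWU) and its matrix version (MMWU) turn regret bounds into optimization algorithms. They drive the sublinear-time solvers for zero-sum games \cite{GK,AGgames} and the quantum solvers for SDPs \cite{BS,AGGW,BKL,AGsdp}. Their regret is well understood; Gong, Li, Wang and Zhang \cite{GLWZ} recently obtained the optimal bound for every comparator in the matrix setting. They list the time per round, and the consequences for quantum SDP solvers, among the directions left open. This paper studies these costs on a quantum computer, starting from \emph{Learning from Expert Advice} (LEA).

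\begin{definition}[LEA with quantum queries]\label{def:lea}
There are $n$ experts and $T$ rounds. In round $t$ the learner outputs an expert $i_t\in[n]$. An adaptive adversary then fixes a gain vector $g_t\in[-1,1]^n$. The learner accesses earlier gains by querying $g_s(i)$ in superposition over $s$ and $i$. MWU with learning rate $\eta$ draws $i_t$ from
\begin{equation}\label{eq:mwu}
p_t(i)=\frac{e^{u_t(i)}}{\sum_j e^{u_t(j)}},\qquad u_t(i)=\eta\sum_{s<t}g_s(i).
\end{equation}
\end{definition}

At the optimal rate $\eta\approx T^{-1/2}$, evaluating one weight takes about $\sqrt T$ quantum queries, and a search over the experts takes about $\sqrt n$ evaluations. This gives total time $\tO(\sqrt n\,T^{3/2})$ \cite{AGgames}. Bouland, Getachew, Jin, Sidford and Tian \cite{BGJST} reduced the leading term to $\sqrt n\,T^{5/4}$. Two questions remain.

\head{(A) The cost of a round.} Classically, a round costs one pass over the experts, however long the history is.
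\begin{center}\emph{Can a quantum round cost just one Grover search, that is, $\tO(\sqrt n)$?}\end{center}

\head{(B) The cost of accuracy.} Classically, $\tO((m+n)/\eps^2)$ time suffices for an $m\times n$ game \cite{GK}. The known quantum speedups in $m+n$ all pay a higher power of $1/\eps$.
\begin{center}\emph{What is the true dependence on $\eps$ for quantum game and SDP solvers?}\end{center}

We answer (A) affirmatively. We settle (B) for large games, and for SDPs in which the constraints dominate the cost.

\subsection{Our results}

Throughout, $\tO$ and $\tilde\Theta$ hide factors polylogarithmic in the dimensions, $T$, $1/\eps$ and the inverse failure probability. As in \cite{AGgames,BGJST}, running times assume a classical memory that can be read in superposition.

\subsubsection{Simulating MWU}

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]
For $\eta=\tO(T^{-1/2})$, a quantum algorithm simulates $T$ rounds of MWU against any adaptive adversary in total time $\tO(\sqrt n\,T+T^{3/2})$.
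\end{theorem}

For $n\ge T$ the amortized cost is $\tO(\sqrt n)$ per round. The algorithm samples from the distributions \eqref{eq:mwu} themselves, up to small total variation error. It can therefore replace MWU in existing analyses.

\subsubsection{Applications to games and SDPs}

An \emph{$\eps$-equilibrium} of $A\in[-1,1]^{m\times n}$ is a pair of probability vectors $(x,y)$ with $\max_i(Ay)_i-\min_j(x^\top A)_j\le\eps$. An algorithm queries the entries of $A$ and outputs $x$ and $y$ classically.

\begin{theorem}[Informal, see Theorem~\ref{thm:lower} and Corollary~\ref{cor:games}]
An $\eps$-equilibrium can be found in quantum time $\tO(\sqrt{m+n}/\eps^2+1/\eps^3)$. If $\min\{m,n\}\ge C\eps^{-2}\log^5(m+n)$, the quantum query and time complexities are both
\[
\tilde\Theta\big(\sqrt{m+n}/\eps^2\big).
\]
\end{theorem}

For SDPs we use the normalized form $\min_X\max_{j\in[m]}\inner{A_j}{X}$, where $X$ ranges over $d\times d$ density matrices and $\|A_j\|\le1$.

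\begin{theorem}[Informal, see Theorem~\ref{thm:sdp}]
Primal and dual solutions with duality gap at most $\eps$ can be found with $\tO(\sqrt m/\eps^2)+\sqrt d\cdot\poly(1/\eps,\log(md))$ queries to block encodings of the $A_j$. The first term is optimal up to logarithmic factors.
\end{theorem}

Our power of $1/\eps$ in the second term is larger than that of \cite{AGsdp}. The SDP bound is thus an improvement, and is optimal, when $m\ge d\cdot\poly(1/\eps,\log m)$ and $d\ge C\eps^{-2}\log^5m$. Table~\ref{tab} compares our bounds with the best earlier ones known to us.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\hline
Problem & Previous & This paper\\\hline
MWU, $n\ge T$ & $\sqrt n\,T^{5/4}$ \cite{BGJST} & $\sqrt n\,T$\\
Zero-sum game, upper bound & $\sqrt{m+n}/\eps^{2.5}$ \cite{BGJST,GJLW} & $\sqrt{m+n}/\eps^2$\\
Zero-sum game, lower bound & $\sqrt{m+n}$ \cite{LCW} & $\sqrt{m+n}/\eps^2$\\
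Coarse correlated equilibrium, $P$ players & $P\sqrt n/\eps^{2.5}$ \cite{LWZ} & $P\sqrt n/\eps^2$\\
SDP & $\sqrt m/\eps^4+\sqrt d/\eps^5$ \cite{AGsdp} & $\sqrt m/\eps^2+\sqrt d/\eps^{O(1)}$\\\hline
\end{tabular}
\caption{Quantum query bounds for dimensions above $\eps^{-2}$, omitting logarithmic factors.}\label{tab}
\end{table}

\subsection{Overview of techniques}

Take $\eta=T^{-1/2}$. Split the rounds into $R=\sqrt T$ phases of $k=\sqrt T$ rounds each. Within a phase every probability changes by a constant factor only. Let $\pi_r$ be the distribution at the start of phase $r$. Rejection sampling proposes a uniform expert and accepts with probability $\Theta(1/n)$. Evaluating the proposal costs $R$, and we want to remove this factor.

\head{Using the past samples.} We keep every expert drawn so far in a table and track its weight explicitly. Any other expert $i$ satisfies $\sum_{s\le r}\pi_s(i)=O(1/k)$, since otherwise it would have been drawn. For every window length $w$ it follows that
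\[
\pi_r(i)\lesssim\frac1k\cdot\frac{\pi_r(i)}{\pi_{r-w+1}(i)+\dots+\pi_r(i)}.
\]
The fraction on the right involves only ratios of weights in the last $w$ phases. It can be evaluated at cost $\tO(w)$. At the same cost we can estimate $\log\pi_r(i)$ to within $R/w$. Both tests give upper bounds on $\pi_r(i)$, so both can reject proposals early without changing the output distribution.

\head{Amortization.} To pass the first test often, an expert's weight must keep growing geometrically. To pass the second, its logarithm must lie within about $R/w$ of zero. An expert cannot do both for long. Lemma~\ref{lem:window} shows that, averaged over the phases, an expert outside the table passes the tests of cost $w$ with probability $\tO(1/w^2)$.

\head{Nested amplification.} A quantum search pays the root mean square of the testing time. With survival probability $1/w^2$ at cost $w$, this is polylogarithmic. Each sample therefore costs $\tO(\sqrt n)$ on average.

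\head{Lower bound.} We hide about $\eps^{-2}$ rows of bias $\Theta(\eps)$ in a random game. Any near-optimal strategy must spread over many of them to average out the noise. Finding them requires $\sqrt{m/\eps^2}$ row tests, each of cost $1/\eps$.

\subsection{Related works}

\head{Games.} Grigoriadis and Khachiyan \cite{GK} introduced the sampling scheme that we simulate. Its first quantum versions took time $\tO(\sqrt{m+n}/\eps^4)$ \cite{LCW} and $\tO(\sqrt{m+n}/\eps^3)$ \cite{AGgames}. The closest works are \cite{BGJST,GJLW}. The division into phases and the explicit treatment of heavy experts appear in \cite{BGJST}, where the heavy experts are found afresh in each phase. The use of cumulative weight and of window tests is what is new here. Li, Wang and Zhang \cite{LWZ} treat general-sum games.

\head{Semidefinite programs.} Quantum SDP solvers began with \cite{BS,AGGW}. The additive form $\sqrt m+\sqrt d$ comes from reusing copies of a Gibbs state throughout a search over the constraints \cite{BKL,AGsdp}, and we follow that idea. We control the reuse with the excitation decomposition, as used for shadow tomography in \cite{COPW}.

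\head{Quantum tools.} Our nested amplification is a special case of Ambainis's variable-time amplitude amplification \cite{Amb}, with the tripling recursion of H{\o}yer, Mosca and de Wolf \cite{HMW}. Lower bounds for linear programs through composed Boolean functions appear in \cite{AGGW}.

\subsection{Outlook}

\head{The matrix side.} We do not determine the optimal power of $1/\eps$ multiplying $\sqrt d$. Our table stores classical indices, and we know no analogue for the eigenvectors of MMWU.

\head{Values and small games.} Our lower bound concerns finding a strategy. Estimating only the value may be cheaper. The complexity when a dimension is below $\eps^{-2}$ also remains open.

\subsection{Roadmap}

Section~\ref{sec:prelim} collects known tools. Section~\ref{sec:window} proves the window inequality and the amplification lemma. Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:lower} the lower bound, and Section~\ref{sec:app} the applications.

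\section{Preliminaries}\label{sec:prelim}

\head{Notation.} Logarithms are natural. The simulation has a failure parameter $\delta$, and its subroutines are run with error $\xi=(\delta/(nT))^{C}$ for a large constant $C$. A quantity is \emph{negligible} if it is at most $\xi$ times a fixed polynomial in $n$ and $T$. Real numbers are stored to negligible error.

\subsection{Regret bounds}

We use the standard guarantee for MMWU \cite[Section~2.1]{GLWZ}. Its diagonal case is the guarantee for MWU.

\begin{lemma}\label{lem:regret}
Let $G_1,\dots,G_T$ be Hermitian $d\times d$ matrices of norm at most $1$, and let $X_t$ be the density matrix proportional to $\exp(\eta\sum_{s<t}G_s)$. Then
\[
\lambda_{\max}\Big(\sum_tG_t\Big)-\sum_t\inner{G_t}{X_t}\le\frac{\log d}{\eta}+\frac{\eta T}{2}.
\]
\end{lemma}

\subsection{Quantum subroutines}

\begin{lemma}[Amplitude estimation and amplification \cite{BHMT}]\label{lem:ae}
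Suppose a circuit accepts with probability $\alpha$.
\begin{enumerate}
\item We can estimate $\sqrt\alpha$ to within $\Delta\le1$ using $O(\Delta^{-1}\log(1/\xi))$ calls, with failure probability $\xi$.
\item One round of amplification uses three calls and multiplies the accepting component of the state by $3-4\alpha$.
\item Given $\alpha_0\le\alpha$, we can sample the output conditioned on acceptance using $O(\alpha_0^{-1/2}\log(1/\xi))$ calls, with failure probability $\xi$.
\end{enumerate}
\end{lemma}

A unitary \emph{block-encodes} a matrix, or a scalar, if that is its top-left block. Two entry queries implement the following block encoding of $x=g_s(i)$:
\[
U(x)=\begin{pmatrix}x&\sqrt{1-x^2}\\ \sqrt{1-x^2}&-x\end{pmatrix}.
\]
We access the gains only through these unitaries.

\begin{lemma}[\cite{AGgames,GSLW}]\label{lem:exp}
Let $\beta\ge1$. From a block encoding of $x\in[-1,0]$ we can build a block encoding of $e^{\beta x}/8$, with error $\xi$, using $O(\beta\log(1/\xi))$ calls.
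\end{lemma}

The circuit depends only on $\beta$ and $\xi$. Its rotation angles are computed once, in classical time $\tO(\beta^3)$ \cite{Haah}.

\section{A Window Inequality and Filtered Sampling}\label{sec:window}

The following inequality limits how often a bounded sequence can be both large and dominant within its recent past.

\begin{lemma}[Window inequality]\label{lem:window}
Let $a_1,\dots,a_R\in(0,1]$, let $w\ge1$ be an integer, and let $\lambda\ge1$. Put $h_r=a_r/\sum_{s=\max\{1,r-w+1\}}^ra_s$. Then
\[
\sum_{r=1}^R\min\{h_r,\lambda a_r\}\le\lceil R/w\rceil\big(2+\log(\lambda w^2)\big).
\]
\end{lemma}

\begin{proof}
Split the indices into $\lceil R/w\rceil$ intervals of length at most $w$, and fix one interval. Its terms with $a_r\le1/(\lambda w)$ contribute at most $1$ in total. List the other terms in order as $b_1,\dots,b_q$, and let $B_j=b_1+\dots+b_j$. The window ending at $b_j$ contains $b_1,\dots,b_j$, so this term contributes at most $b_j/B_j$. For $j\ge2$ we have $b_j/B_j\le\log(B_j/B_{j-1})$. These terms thus contribute at most $1+\log(B_q/b_1)\le1+\log(\lambda w^2)$.
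\end{proof}

The next lemma converts early rejection into a quantum saving.

\begin{lemma}[Filtered sampling]\label{lem:filter}
Suppose a procedure runs stages $0,\dots,L$ in order. Stage $\ell$ takes time at most $3^\ell\kappa$ and may reject. Let $\alpha_\ell$ be the probability of passing stages $0,\dots,\ell$. Suppose we know $c\ge1$ and $N$ such that
\[
\alpha_\ell\le c^29^{-\ell}\quad(0\le\ell\le L),\qquad\alpha_L\ge1/N.
\]
Then we can sample the output conditioned on passing all stages, with failure probability $\xi$, in time $\kappa c\sqrt N\cdot\poly(L,\log(1/\xi))$.
\end{lemma}

\begin{proof}
Run all stages coherently. Let $\ell_0$ be the least integer with $3^{\ell_0}\ge2c\sqrt{L+1}$. If $\ell_0\ge L$, Lemma~\ref{lem:ae}(3) already gives the claim. Otherwise let $\mathcal A_{\ell_0}$ run stages $0,\dots,\ell_0$. Let $\mathcal A_{\ell+1}$ apply one round of amplification to $\mathcal A_\ell$ and then run stage $\ell+1$. The costs obey $C_{\ell+1}=3C_\ell+O(3^\ell\kappa)$, so $C_L=O(L3^L\kappa)$.

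The passing component of $\mathcal A_\ell$ is a scalar $\mu_\ell$ times that of the original procedure, where
\begin{equation}\label{eq:mu}
\mu_{\ell_0}=1,\qquad\mu_{\ell+1}=\mu_\ell(3-4\mu_\ell^2\alpha_\ell).
\end{equation}
By induction $1\le\mu_\ell\le3^{\ell-\ell_0}$, and hence $\mu_\ell^2\alpha_\ell\le c^29^{-\ell_0}\le1/(4(L+1))$. Therefore
\[
\mu_L\ge3^{L-\ell_0}\Big(1-\frac1{3(L+1)}\Big)^L\ge\frac23\,3^{L-\ell_0}.
\]
Apply Lemma~\ref{lem:ae}(3) to $\mathcal A_L$. It makes $O(3^{\ell_0-L}\sqrt N\log(1/\xi))$ calls, and $3^{\ell_0}\le6c\sqrt{L+1}$.
\end{proof}

\section{Algorithm and Analysis}\label{sec:alg}

Fix $\eta\in(0,1]$. Let $k=\min\{T,\lfloor1/\eta\rfloor\}$ and $R=\lceil T/k\rceil$. Then
\[
\eta k\le1,\qquad kR\le2T,\qquad\eta T\le R\le1+2\eta T.
\]
Phase $r\in[R]$ starts in round $t_r=(r-1)k+1$. Write
\[
v_r=u_{t_r},\qquad z_r=\log\sum_ie^{v_r(i)},\qquad\pi_r(i)=e^{v_r(i)-z_r}.
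\]
For $t_r\le t\le t_r+k$ we have
\begin{equation}\label{eq:stable}
|u_t(i)-v_r(i)|\le1,\qquad e^{-2}\le p_t(i)/\pi_r(i)\le e^2.
\end{equation}
Define the \emph{window share} $h_{r,w}(i)=\pi_r(i)/\sum_{s=\max\{1,r-w+1\}}^r\pi_s(i)$.

\subsection{Evaluating one expert}

\begin{lemma}\label{lem:prim}
In round $t$ of phase $r$, the following can be done with negligible error, also in superposition over $i$.
\begin{enumerate}
\item[(a)] For $a\le b\le t$, estimate $u_b(i)-u_a(i)$ to within $\Delta$, in time $\tO(1+\eta(b-a)/\Delta)$.
\item[(b)] Estimate $v_r(i)-v_s(i)$ to within $1$ for all phases $r-w<s\le r$, in total time $\tO(w)$.
\item[(c)] Given $y\in[u_t(i),u_t(i)+1]$, accept with probability $e^{u_t(i)-y}/64$, in time $\tO(R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A uniform superposition over $a\le s<b$ block-encodes the mean of the $g_s(i)$. Apply a Hadamard test and amplitude estimation.

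(b) Estimate the increment of $u(i)$ over every dyadic block of phases in the window, to within $1/(2+2\log_2R)$. By (a), a block of $2^j$ phases costs $\tO(2^j)$. There are at most $w/2^j$ such blocks, so the total is $\tO(w)$. Each required difference is a sum of at most $2+2\log_2R$ block increments.

(c) Since $\eta T\le R$ and $|y|\le R+1$, a linear combination of unitaries block-encodes $x=(u_t(i)-y)/(2R+2)$. Apply Lemma~\ref{lem:exp} with $\beta=R+1$ and measure the ancillas.
\end{proof}

\subsection{One trial}

During phase $r$ the algorithm stores a set $W\subseteq[n]$, numbers $\hat v(i)$ for $i\in W$, and numbers $\hat z_1,\dots,\hat z_r$. We call these data \emph{valid} if
\begin{enumerate}
\item[(V1)] $|\hat z_s-z_s|\le1$ for all $s\le r$;
\item[(V2)] $|\hat v(i)-v_r(i)|\le1$ for all $i\in W$;
\item[(V3)] $\sum_{s\le r}\pi_s(i)\le e^5/k$ for all $i\notin W$.
\end{enumerate}
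Set $L=1+\lceil\log_3R\rceil$.

\begin{algo}[One trial in round $t$ of phase $r$]\label{alg:trial}
Draw $i\in[n]$ and $\theta\in[0,1]$ uniformly.

\smallskip\noindent\emph{Stage $\ell=0,\dots,L-1$.} Put $w=3^\ell$. If $i\in W$, reject when $\theta>e^{\hat v(i)-\hat z_r}$. If $i\notin W$, run two tests.
\begin{itemize}
\item Use Lemma~\ref{lem:prim}(b) and the $\hat z_s$ to estimate the ratios $\pi_s(i)/\pi_r(i)$ in the window. Let $\hat h$ be the reciprocal of their sum. Reject when $\theta>\hat h/k$.
\item Compute an estimate $\tilde v$ of $v_r(i)$ to within $R/w$. Reject when $\theta>e^{\tilde v+R/w-\hat z_r}$.
\end{itemize}
\emph{Stage $L$.} Compute $y\in[u_t(i),u_t(i)+1]$. Reject when $\theta>e^{y-\hat z_r-11}$. Otherwise run Lemma~\ref{lem:prim}(c), and output $i$ if it accepts.
\end{algo}

By Lemma~\ref{lem:prim}, stage $\ell$ takes time $\tO(3^\ell)$. The stages before the last depend only on the phase.

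\begin{lemma}\label{lem:trial}
Suppose the data are valid. Given $i$, the following hold up to negligible additive error.
\begin{enumerate}
\item The trial passes all stages with probability $e^{u_t(i)-\hat z_r-11}/64$.
\item For $\ell<L$ and $w=3^\ell$, it passes stages $0,\dots,\ell$ with probability at most $e^2\pi_r(i)$ if $i\in W$, and at most
\[
\frac{e^3}{k}\min\big\{h_{r,w}(i),\ ke^{2R/w}\pi_r(i)\big\}\qquad\text{if }i\notin W.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on all estimates being accurate, and abbreviate $\pi=\pi_r(i)$ and $h=h_{r,w}(i)$. For $i\in W$, the threshold lies in $[e^{-2}\pi,e^2\pi]$. For $i\notin W$, each $\log(\pi_s(i)/\pi_r(i))$ is estimated to within $3$, so $e^{-3}h\le\hat h\le e^3h$. By (V3) we have $h\ge e^{-5}k\pi$. Hence the two thresholds satisfy
\[
e^{-8}\pi\le\hat h/k\le e^3h/k,\qquad e^{-1}\pi\le e^{\tilde v+R/w-\hat z_r}\le e^{1+2R/w}\pi.
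\]
The upper bounds prove the second claim.

Every threshold before stage $L$ is thus at least $e^{-8}\pi$. The threshold of stage $L$ is at most $e^{-8}\pi$, because $y\le v_r(i)+2$ and $\hat z_r\ge z_r-1$. So any $\theta$ below the last threshold passes all earlier tests. The probability of passing all stages is $e^{y-\hat z_r-11}\cdot e^{u_t(i)-y}/64$, whatever the value of $y$.
\end{proof}

By \eqref{eq:stable} and (V1), a trial succeeds with probability $\Theta(1/n)$. Conditioned on success, its output has law $p_t$, up to negligible error.

\subsection{Main result}

For $\ell<L$, let $\alpha_{r,\ell}$ be the probability that a trial in phase $r$ passes stages $0,\dots,\ell$.

\begin{algo}[Quantum MWU]\label{alg:main}
Start with $W=[n]$ if $n<k$, and $W=\emptyset$ otherwise. Set $\hat z_1=\log n$ and $B=\lceil\log(n/\xi)\rceil$. In each phase $r$:
\begin{enumerate}
\item Add to $W$ all experts drawn so far. For $i\in W$, compute $\hat v(i)$ within $1/2$ of $v_r(i)$.
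\item If $r\ge2$, compute $\hat z_r$ within $1/2$ of $z_r$.
\item For $\ell<L$, compute $a_\ell\ge0$ within $3^{-\ell}$ of $\sqrt{\alpha_{r,\ell}}$. Set $c_r=3\max_\ell(3^\ell a_\ell+1)$.
\item In each round $t$ of the phase, draw $B$ independent samples by applying Lemma~\ref{lem:filter} to Algorithm~\ref{alg:trial}, with $c=c_r$ and $N=\Theta(n)$. Output the first as $i_t$.
\end{enumerate}
\end{algo}

\begin{theorem}[Main]\label{thm:main}
Let $\eta\in(0,1]$, $\delta\in(0,1/2)$ and $Q=T+\eta^2T^2$. Against any adaptive adversary, the sequence $(i_t,g_t)_{t\le T}$ produced by Algorithm~\ref{alg:main} is within total variation distance $\delta$ of that produced by MWU. The total running time is $\tO(\sqrt n\,Q+Q^{3/2})$.
\end{theorem}

\begin{proof}
We show by induction over the phases that the data remain valid, except with negligible probability. The algorithm is stopped if it exceeds the time bound derived below.

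\head{Step 1.} Write $v_r(i)$ as a sum of $O(\log R)$ increments over dyadic blocks of phases. Estimate each increment to within a sufficiently small multiple of $1/\log(2R)$, and cache it. Each block is estimated at most once per expert, so one expert costs $\tO(R)$ over the whole run. Since $|W|\le k+BT$, the total is $\tO(TR)$. This includes rebuilding a sorted table in each phase. It gives (V2).

\head{Step 2.} We have $|z_r-\hat z_{r-1}|\le2$. Run stage $L$ alone, with $t=t_r$ and with $\hat z_{r-1}$ in place of $\hat z_r$. Its threshold is below $1$, so it accepts with probability $e^{z_r-\hat z_{r-1}-11}/(64n)=\Theta(1/n)$. Estimating this probability to within a factor $1.1$ yields $\hat z_r$ and gives (V1). It takes $\tO(\sqrt n)$ calls of cost $\tO(R)$. The total is $\tO(\sqrt n\,R^2)$.

\head{Step 3.} Each estimate takes $\tO(3^\ell)$ calls of cost $\tO(3^\ell)$. The total is $\tO(R^3)$. The resulting $c_r$ satisfies the hypothesis of Lemma~\ref{lem:filter}; the factor $3$ covers stage $L$. Moreover,
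\begin{equation}\label{eq:c}
c_r^2=O\Big(1+\sum_{\ell<L}9^\ell\alpha_{r,\ell}\Big).
\end{equation}

\head{Correctness of Step 4.} While the data are valid, Lemmas~\ref{lem:filter} and~\ref{lem:trial} let us couple the samples with $B$ exact independent samples from $p_t$ in each round. In the exact process, fix $i$ and let
\[
Y_t=\mathbf 1[i\text{ is not drawn in rounds }1,\dots,t]\cdot\exp\Big(B\sum_{s\le t}p_s(i)\Big).
\]
Since $p_t$ is determined by the past and $(1-p)^B\le e^{-Bp}$, this is a nonnegative supermartingale with $Y_0=1$. It reaches $e^B$ with probability at most $e^{-B}\le\xi/n$. So, except with probability $\xi$, in every phase $r$ every $i\notin W$ has $\sum_{t<t_r}p_t(i)\le1$.

For $r\ge2$, \eqref{eq:stable} now gives $\sum_{s<r}\pi_s(i)\le e^2/k$ and $\pi_r(i)\le e^2\pi_{r-1}(i)$. Hence
\begin{equation}\label{eq:slack}
\sum_{s\le r}\pi_s(i)\le(e^2+e^4)/k\le e^{9/2}/k.
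\end{equation}
For $r=1$, either $W=[n]$ or $\pi_1(i)=1/n\le1/k$. This proves (V3), completes the induction, and gives the total variation bound.

\head{Cost of Step 4.} Fix $\ell<L$ and $w=3^\ell\le3R$. Average Lemma~\ref{lem:trial}(2) over $i$ and sum over $r$. For each $i$, apply Lemma~\ref{lem:window} to the sequence $(\pi_r(i))_r$ with $\lambda=ke^{2R/w}$. Up to a negligible term,
\[
\sum_{r=1}^R\alpha_{r,\ell}\le\frac{e^2R}{n}+\frac{e^3}{k}\Big\lceil\frac Rw\Big\rceil\Big(2+\frac{2R}{w}+\log(kw^2)\Big)=\tO\Big(\frac Rn+\frac{R^2}{kw^2}\Big).
\]
This holds for every realized sequence of gains, so adaptivity plays no role. By \eqref{eq:c}, $\sum_rc_r^2=\tO(R+R^2/k+R^3/n)$. A sample in phase $r$ costs $\tO(c_r\sqrt n)$. By Cauchy--Schwarz and $kR\le2T$, all samples together cost
\[
\tO\Big(k\sqrt n\sum_rc_r\Big)=\tO\Big(k\sqrt n\,\Big(R\sum_rc_r^2\Big)^{1/2}\Big)=\tO\big(\sqrt n\,T+\sqrt n\,R\sqrt T+TR\big).
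\]
Finally, $T\le Q$ and $R^2=O(Q)$, so every cost above is $\tO(\sqrt n\,Q+Q^{3/2})$.
\end{proof}

\section{Matching Lower Bound}\label{sec:lower}

Let $\mathsf Q(f)$ denote bounded-error quantum query complexity. We use the composition theorem $\mathsf Q(f\circ g)=\Omega(\mathsf Q(f)\mathsf Q(g))$, which holds for all partial Boolean functions \cite{HLS,LMRSS}.

\begin{theorem}\label{thm:lower}
There are constants $C,\eps_0>0$ with the following property. Suppose $\eps\le\eps_0$ and $\min\{m,n\}\ge C\eps^{-2}\log^5(m+n)$. Any quantum algorithm that finds an $\eps$-equilibrium of every $A\in\{\pm1\}^{m\times n}$ with probability $2/3$ makes
\[
\Omega\Big(\frac{\sqrt{m+n}}{\eps^2\log^2(m+n)}\Big)
\]
queries. Finding the row strategy alone requires the same bound with $\sqrt m$ in the numerator.
\end{theorem}

\begin{proof}
By symmetry it suffices to prove the last statement. Let $N$ be the largest odd integer at most $1/(4\eps)$, and let $\gamma=1/N$. Then $4\eps\le\gamma=O(\eps)$. For a large constant $C'$, set
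\[
n_0=\lceil C'\gamma^{-2}\log m\rceil,\qquad K=\lceil C'\gamma^{-2}\log n_0\rceil,\qquad b=2\lfloor m/(2K)\rfloor.
\]

\head{A hard search problem.} The input consists of $K$ groups of $b$ strings in $\{\pm1\}^N$. In each group, one \emph{good} string has mean $\gamma$ and the others have mean $-\gamma$. Finding all good strings reveals the parity of the number of groups whose good string lies in the first half. This function composes three functions: parity on $K$ bits, deciding which half contains a unique marked item among $b$, and majority on its two middle layers. Their standard lower bounds are $\Omega(K)$, $\Omega(\sqrt b)$ and $\Omega(N)$. Finding all good strings therefore takes $\Omega(KN\sqrt b)$ queries.

\head{A random game.} Pad the input to $m$ strings with fixed strings of mean $-\gamma$. Assign the strings to the rows in uniformly random order. Fill each of $n_0$ entries in a row by reading its string at an independent uniform position. Duplicate columns to reach $n$; this does not affect the quality of a row strategy. A query to $A$ costs $O(1)$ input queries. Given the order, the first $n_0$ columns are independent copies of a vector $a$ with independent $\pm1$ coordinates of means $\pm\gamma$. We work with these columns only.

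With probability at least $0.97$, the following hold:
\begin{enumerate}
\item[(i)] every row average is within $\gamma/4$ of its expectation;
\item[(ii)] every column has average at least $\gamma/2$ over the good rows;
\item[(iii)] $\frac1{n_0}\|x^\top A\|_1\ge\|x\|_2/3-\gamma/2$ for every probability vector $x$.
\end{enumerate}
The first two follow from Hoeffding's inequality. For the third, symmetrization and contraction give, with independent signs $\sigma_j$,
\[
\E\sup_x\Big(\E|x^\top a|-\frac1{n_0}\|x^\top A\|_1\Big)\le2\,\E\max_i\frac1{n_0}\sum_j\sigma_jA_{ij}\le2\sqrt{\frac{2\log m}{n_0}}.
\]
The supremum is nonnegative, as $x=e_1$ shows. By Markov's inequality it is at most $\gamma/2$ with probability $0.99$. Next let $a'$ be an independent copy of $a$. Each $a_i-a_i'$ is symmetric with $\E|a_i-a_i'|=1-\gamma^2$. Jensen's and Khintchine's inequalities give
\[
\E|x^\top a|\ge\tfrac12\E|x^\top(a-a')|\ge\frac{1-\gamma^2}{2\sqrt2}\|x\|_2\ge\|x\|_2/3.
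\]
This proves (iii).

\head{A good strategy reveals many good rows.} By (ii), the value is at least $\gamma/2$. So the row strategy $x$ of an $\eps$-equilibrium has $(x^\top A)_j\ge\gamma/4$ for all $j$. Averaging over $j$ and using (i), we see that $x$ has mass at least $1/2$ on the good rows. Since $x^\top A$ is nonnegative, (i) also gives $\frac1{n_0}\|x^\top A\|_1\le5\gamma/4$. Then (iii) gives $\|x\|_2\le6\gamma$.

List the rows with $x_i\ge1/(4K)$. There are at most $4K$ of them. The good rows on the list carry mass at least $1/4$, so by Cauchy--Schwarz there are at least $1/(576\gamma^2)$ such rows. The good strings are exchangeable under the random assignment. Each is therefore listed with probability $\Omega(1/(\gamma^2K))=\Omega(1/\log n_0)$.

Repeat independently $\rho=O(\log^2(m+n))$ times, and read every listed string in full. This finds all good strings with probability $2/3$. If the game solver makes $q$ queries, then
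\[
\rho(q+KN)=\Omega(KN\sqrt b).
\]
The hypothesis on $m$ makes $\sqrt b/\rho$ at least a large constant. Hence $q=\Omega(N\sqrt{mK}/\rho)=\Omega(\sqrt m/(\eps^2\rho))$.
\end{proof}

\section{Applications to Games and Semidefinite Programs}\label{sec:app}

\subsection{Equilibria of games}

\begin{corollary}\label{cor:games}
An $\eps$-equilibrium of $A\in[-1,1]^{m\times n}$ can be found with probability $1-\delta$ in quantum time $\tO(\sqrt{m+n}/\eps^2+1/\eps^3)$.
\end{corollary}

\begin{proof}
We follow \cite{GK}. Both players run MWU with $\eta=\eps/4$ for $T=\lceil32\eps^{-2}\log(2mn/\delta)\rceil$ rounds. They draw $i_t\sim p_t$ and $j_t\sim q_t$ independently. The row player's gains are $A_{ij_t}$, and the column player's are $-A_{i_tj}$. Let $x$ and $y$ be the empirical distributions of their draws. Adding the two bounds from Lemma~\ref{lem:regret} gives
\[
\max_i(Ay)_i-\min_j(x^\top A)_j\le\frac{\log(mn)}{\eta T}+\eta+\frac1T\sum_t\big(p_t^\top Ae_{j_t}-e_{i_t}^\top Aq_t\big).
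\]
The first two terms sum to at most $3\eps/8$. The last is an average of martingale differences bounded by $2$. By Azuma's inequality it is at most $\eps/2$ with probability $1-\delta/2$. Simulate each player by Theorem~\ref{thm:main} with error $\delta/4$, noting that $Q=\tO(\eps^{-2})$.
\end{proof}

This argument turns any learner with regret $\tO(\sqrt T)$ into a game solver. So Theorem~\ref{thm:lower} also shows that $\tilde\Omega(\sqrt n\,T)$ queries are necessary for such regret in Definition~\ref{def:lea}, once $n$ exceeds $T$ by a polylogarithmic factor.

Now take a game with $P$ players, $n$ actions each, and payoffs in $[-1,1]$. Let every player run Algorithm~\ref{alg:main} against the others' draws. After $\tO(\eps^{-2})$ rounds, Lemma~\ref{lem:regret} and Azuma's inequality bound each player's average regret by $\eps$. By definition, the empirical distribution of play is then an $\eps$-coarse correlated equilibrium. This takes $\tO(P\sqrt n/\eps^2+P/\eps^3)$ payoff queries.

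\subsection{Semidefinite programs}

Let $A_1,\dots,A_m$ be Hermitian $d\times d$ matrices of norm at most $1$. A query applies a block encoding of $A_j$, or its inverse, controlled on $j$. Given a list $j_1,\dots,j_T$, define the MMWU iterates and the two solutions by
\[
X_t\propto\exp\Big(-\frac\eps4\sum_{s<t}A_{j_s}\Big),\qquad\bar X=\frac1T\sum_tX_t,\qquad y=\frac1T\sum_te_{j_t}.
\]

\begin{theorem}\label{thm:sdp}
A quantum algorithm making $\tO(\sqrt m/\eps^2)+\sqrt d\cdot\poly(1/\eps,\log(md))$ queries outputs a list of length $T=O(\eps^{-2}\log(2md))$ such that, with probability $2/3$,
\[
\max_j\inner{A_j}{\bar X}-\lambda_{\min}\Big(\sum_jy_jA_j\Big)\le\eps.
\]
If $\eps\le\eps_0$ and $\min\{m,d\}\ge C\eps^{-2}\log^5(m+d)$, finding an $\eps$-optimal $y$ requires $\tilde\Omega(\sqrt m/\eps^2)$ queries.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower} for diagonal $A_j$.

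For the upper bound, draw $j_t$ by MWU with gains $g_t(j)=\inner{A_j}{X_t}/2$ and learning rate $\eps/2$. Apply Lemma~\ref{lem:regret} to this learner and to the $X_t$, with $G_t=-A_{j_t}$. The computation in Corollary~\ref{cor:games} then bounds the gap by $\eps$ with probability $0.9$.

Preparing $X_s$ inside each query to $g_s(j)$ would multiply $\sqrt m$ by $\sqrt d$. Instead, Lemma~\ref{lem:copies} in the appendix runs Algorithm~\ref{alg:main} on $\poly(1/\eps,\log(md))$ stored copies of the $X_s$, with only a polylogarithmic increase in queries. One copy can be prepared to trace distance $\zeta$ with $\sqrt d\cdot\poly(1/\eps,1/\zeta,\log(md))$ queries \cite{AGGW,GSLW}. Take $\zeta$ to be a small multiple of the inverse number of copies.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Amb} A. Ambainis. Variable time amplitude amplification and quantum algorithms for linear algebra problems. STACS 2012.
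\bibitem{AGsdp} J. van Apeldoorn and A. Gily\'en. Improvements in quantum SDP-solving with applications. ICALP 2019.
\bibitem{AGgames} J. van Apeldoorn and A. Gily\'en. Quantum algorithms for zero-sum games. arXiv:1904.03180, 2019.
\bibitem{AGGW} J. van Apeldoorn, A. Gily\'en, S. Gribling and R. de Wolf. Quantum SDP-solvers: better upper and lower bounds. \emph{Quantum} 4:230, 2020.
\bibitem{BGJST} A. Bouland, Y. Getachew, Y. Jin, A. Sidford and K. Tian. Quantum speedups for zero-sum games via improved dynamic Gibbs sampling. ICML 2023.
\bibitem{BKL} F. Brand\~ao, A. Kalev, T. Li, C. Lin, K. Svore and X. Wu. Quantum SDP solvers: large speed-ups, optimality, and applications to quantum learning. ICALP 2019.
\bibitem{BS} F. Brand\~ao and K. Svore. Quantum speed-ups for solving semidefinite programs. FOCS 2017.
\bibitem{BHMT} G. Brassard, P. H{\o}yer, M. Mosca and A. Tapp. Quantum amplitude amplification and estimation. \emph{Contemporary Mathematics} 305, 2002.
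\bibitem{COPW} S. Chen, R. O'Donnell, A. Pelecanos and J. Wright. Online shadow tomography matching the classical bounds. arXiv:2607.29686, 2026.
\bibitem{GJLW} M. Gao, Z. Ji, T. Li and Q. Wang. Logarithmic-regret quantum learning algorithms for zero-sum games. NeurIPS 2023.
\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. STOC 2019.
\bibitem{GLWZ} W. Gong, T. Li, X. Wang and Z. Zhang. Instance-optimal matrix multiplicative weight update and its quantum applications. arXiv, September 2025.
\bibitem{GK} M. Grigoriadis and L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. \emph{Operations Research Letters} 18(2), 1995.
\bibitem{Haah} J. Haah. Product decomposition of periodic functions in quantum signal processing. \emph{Quantum} 3:190, 2019.
\bibitem{HLS} P. H{\o}yer, T. Lee and R. \v{S}palek. Negative weights make adversaries stronger. STOC 2007.
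\bibitem{HMW} P. H{\o}yer, M. Mosca and R. de Wolf. Quantum search on bounded-error inputs. ICALP 2003.
\bibitem{LMRSS} T. Lee, R. Mittal, B. Reichardt, R. \v{S}palek and M. Szegedy. Quantum query complexity of state conversion. FOCS 2011.
\bibitem{LCW} T. Li, S. Chakrabarti and X. Wu. Sublinear quantum algorithms for training linear and kernel-based classifiers. ICML 2019.
\bibitem{LWZ} T. Li, X. Wang and Y. Zhang. Near-optimal quantum algorithms for computing (coarse) correlated equilibria of general-sum games. NeurIPS 2025.
\end{thebibliography}

\appendix
\section{Running the Algorithm on Copies of States}

In this appendix, $\poly$ denotes a polynomial in $1/\eps$ and $\log(md)$. We take $\xi$ to be a sufficiently small inverse polynomial in $m$, $d$ and $1/\eps$.

\begin{lemma}\label{lem:copies}
With the gains and parameters of Theorem~\ref{thm:sdp}, MWU can be simulated to total variation distance $1/10$ using $\tO(\sqrt m/\eps^2+1/\eps^3)$ queries to the $A_j$ and $\poly$ copies of the states $X_s$.
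\end{lemma}

\begin{proof}
Algorithm~\ref{alg:main} consists of $\poly$ runs of amplitude estimation or amplification, with only classical data kept between runs. Give each run $M$ fresh copies of every available $X_s$. Let $\psi$ be the product of their purifications. Let $H_{s,j}$ be the average of $A_j/2$ over the copies of $X_s$. One query block-encodes $H_{s,j}$, by choosing a copy in superposition. Since $\|H_{s,j}\|\le1/2$, singular value transformation \cite{GSLW} implements the unitary $U(H_{s,j})$ to error $\xi$ with $\tO(1)$ queries. Use it in place of $U(g_s(j))$. All reflections act on the workspace only. We show that this changes the behavior of each run by an arbitrarily small $1/\poly$.

\head{Concentration survives a few queries.} Let $V_q$ be the span of all vectors obtained from $\psi$ by acting on at most $q$ copies. A unit vector in $V_q$ is a sum of at most $(MT+1)^q$ orthogonal vectors, each of which agrees with $\psi$ outside a set of at most $q$ copies. Suppose $q/M\le\tau/2$. By Hoeffding's inequality and Cauchy--Schwarz, the projection of this unit vector onto $\{|H_{s,j}-g_s(j)|>\tau\}$ has norm at most
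\[
\sqrt2\,(MT+1)^{q/2}e^{-M\tau^2/4}.
\]
For any $q=\poly$ and $\tau=1/\poly$, some $M=\poly$ makes this at most $\xi$.

\head{Pass probabilities remain almost scalar.} For fixed $j$, the operators $H_{s,j}$ commute. So the probability of passing stages $0,\dots,\ell$ becomes an operator $E_\ell$ on the copies, which is negligibly close to
\[
\frac1m\sum_jf_{\ell,j}\big((H_{s,j})_s\big).
\]
Here $f_{\ell,j}(x)$ is the pass probability of expert $j$ when its gain sequence is $x$. A trial makes $\poly$ queries, so $f_{\ell,j}$ is $\poly$-Lipschitz in the maximum norm.

For the last stage we have a relative bound. The algorithm establishes (V2) with error $1/2$, and (V3) in the stronger form \eqref{eq:slack}. Both survive a change of at most $\tau\le1/(2R)$ in each gain of one expert, with the numbers $z_s$ held fixed. So the formula of Lemma~\ref{lem:trial}(1) remains valid, and such a change multiplies $f_{L,j}$ by $1+O(R\tau)$, up to negligible error. With $\alpha_\ell$ the original pass probabilities, every unit $\phi\in V_q$ therefore satisfies
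\begin{equation}\label{eq:scalar}
\|(E_\ell-\alpha_\ell)\phi\|\le\Delta\quad(\ell<L),\qquad\|(E_L-\alpha_L)\phi\|\le\Delta\alpha_L,
\end{equation}
where $\Delta=\tau\cdot\poly$. The error bound $\Delta\alpha_L$ also holds for the part of $E_L$ coming from any fixed set of experts.

\head{Nested amplification.} One round of amplification turns a passing block $D$ into $D(3-4D^*D)$. The scalars \eqref{eq:mu} thus become operators
\[
F_{\ell_0}=I,\qquad F_{\ell+1}=F_\ell(3-4N_\ell),\qquad N_\ell=F_\ell^*E_\ell F_\ell,
\]
with $0\preceq N_\ell\preceq I$ and $\|F_\ell\|\le3^\ell$. Each $F_\ell$ is a polynomial of degree at most $3^L=\poly$ in the operators $E$. Each $E$ is a sum of operators acting on $\poly$ copies. So for some $q=\poly$, independent of $M$, all vectors arising in the evaluation of $N_L\psi$ lie in $V_q$.

Let $e_\ell$ bound both $F_\ell-\mu_\ell$ and $F_\ell^*-\mu_\ell$ on the unit vectors to which they are applied. As long as $e_\ell\le1\le\mu_\ell$, \eqref{eq:scalar} bounds $N_\ell-\mu_\ell^2\alpha_\ell$ in the same sense by $9^\ell\Delta+3\alpha_\ell\mu_\ell e_\ell$. Since $\mu_\ell^2\alpha_\ell\le1$, we get
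\[
e_{\ell+1}\le15e_\ell+4\cdot27^\ell\Delta.
\]
Thus $e_L\le\tau\cdot\poly$. Put $\nu=\mu_L^2\alpha_L$. The relative bound in \eqref{eq:scalar} now gives $\|(N_L-\nu)\psi\|\le\zeta^2\nu$, where $\zeta^2=\tau\cdot\poly$. Likewise, the probability of passing with an output in any fixed set changes by at most $\zeta^2\nu$.

\head{The outer search.} Except for a component of norm $\zeta$, the vector $\psi$ lies in the spectral subspace where $N_L\in[(1-\zeta)\nu,(1+\zeta)\nu]$. The outer amplification acts separately on each eigenspace of $N_L$, for $O(\nu^{-1/2})$ rounds. Across this interval its total rotation angle varies by $O(\zeta)$. So the success probability and the output distribution change by $O(\zeta)$.

Amplitude estimation also acts separately on the eigenspaces of the acceptance operator. In Step 2, that operator has the relative concentration of \eqref{eq:scalar}. In Steps 1 and 3, only additive accuracy $1/\poly$ is needed, and the Lipschitz argument provides it. Run with half their tolerances, these estimates remain accurate except with probability $1/\poly$. Taking $\tau$ small enough and summing over all runs proves the lemma.
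\end{proof}

\end{document}
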